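\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Uhat}{\widehat{\mathcal{U}}}

\begin{document}

\title{A Short Proof of the Generalization Guarantee for\\
Robust Out-of-Distribution Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision for a new environment often has to be based on data from related environments. Li, Xu, Huang, and Shang approach this task by fitting a ball to the kernel mean embeddings of $M$ source distributions. Their main theorem bounds the probability that a new distribution falls outside an enlargement of this ball. Its proof takes the standard route to margin bounds, through symmetrization, the Ledoux--Talagrand contraction inequality, and a Rademacher average. We give a direct proof that needs none of the three. We consider only the balls that violate the desired bound, reveal the sources one at a time, and track the violating ball that fits them best. A new source can only pull this ball toward itself, and the resulting one-step inequalities telescope. The argument treats exactly known and finitely sampled sources together, and it lowers the complexity term from $6C/(\gamma\sqrt M)$ to $4C/(\gamma\sqrt M)$, where $C$ bounds the kernel and $\gamma$ is the enlargement. The only result quoted without proof is the bounded-differences inequality.
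\end{abstract}

\section{Introduction}\label{sec:intro}

A planner who knows the distribution $\PP'$ of an uncertain quantity $\bxi\in\Xi$ can choose a decision by solving the stochastic program
\begin{equation}\label{eq:SP}
\min_{\mathbf x\in\mathcal X}~\E_{\bxi\sim\PP'}\{f(\mathbf x,\bxi)\}.
\end{equation}
For a new product or a new facility, not even a sample from $\PP'$ may exist. The framework of \textit{robust out-of-distribution stochastic optimization}, due to Li, Xu, Huang, and Shang~\cite{li2026}, assumes that $\PP'$ and $M$ source distributions are independent draws from one meta-distribution $\Psi$. It embeds the sources in a reproducing kernel Hilbert space (RKHS), fits a ball that may leave out a fraction $\nu$ of them, and adds $\gamma>0$ to the squared radius. The objective of~\eqref{eq:SP} is then replaced by its worst case over the distributions embedded in the enlarged ball, which form the uncertainty set $\Uhat_{\nu,\gamma}$.

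This procedure is justified by a coverage guarantee. If the kernel is bounded by $C$ and source $i$ supplies $n_i$ observations, then with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\Pr\nolimits_{\PP'\sim\Psi}\bigl\{\PP'\notin\Uhat_{\nu,\gamma}\bigr\}
\le \nu+\frac{6C}{\gamma\sqrt M}+\sqrt{\frac{\log(1/\delta)}{2M}}
+\frac{4C}{\gamma M}\sum_{i=1}^M\frac1{\sqrt{n_i}}.
\end{equation}
This is~\cite[Proposition~8]{li2026}. The version for exactly known sources, which has no last term, is~\cite[Theorem~7]{li2026}. All the out-of-distribution guarantees for decisions in that paper follow from~\eqref{eq:original}. The bound involves neither a dimension nor a factor $\log M$, and its confidence term is free of $\gamma$. We ask how little is needed to obtain it.

\begin{problem}\label{Q}
Can~\eqref{eq:original} be proved by a short direct argument, with no extra assumption and no loss in any of its terms?
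\end{problem}

Earlier proofs of guarantees of this kind fall into three groups.

\textbf{Covering numbers:} Sch\"olkopf et al.~\cite{scholkopf2001} bounded the probability mass outside an enlarged one-class support estimate by covering the class of decision functions. Their bound carries logarithmic factors in the sample size.

\textbf{Symmetrization and contraction:} The simplest proof of~\eqref{eq:original} that we know from earlier work is the margin argument of Koltchinskii and Panchenko~\cite{koltchinskii2002} and Bartlett and Mendelson~\cite{bartlett2002}. It was applied to enclosing balls in~\cite[Chapter~7]{shawetaylor2004} and~\cite{arashloo2022}, and it is the argument used in~\cite{li2026}. One first concentrates the largest gap between population and empirical loss around its mean. Bounding this mean takes three more steps. A second sample and random signs are introduced, the loss is removed by the contraction inequality~\cite{ledoux1991}, and the Rademacher average of the class of balls is estimated. The contraction inequality carries the main difficulty and has its own inductive proof.

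\textbf{Deletion of sample points:} Another approach studies how the learned solution reacts when data are removed. For enclosing balls, Campi and Garatti~\cite{campi2021} bound the risk by way of the number of sample points on or outside the boundary. That number is not bounded by $M\nu$ and can equal $M$. Recent deletion arguments that exploit a margin~\cite{hanneke2026,raginsky2026} concern the hard-margin support vector machine, where no training point is left out.

\subsection*{Open Challenge and Our Proposal}

The obstacle in Problem~\ref{Q} is that the learned ball depends on the data and ranges over an infinite-dimensional family. We do not analyze how that ball is chosen. Instead, we call a ball \textit{bad} if its enlargement misses more probability than the bound allows, and we show that every bad ball is likely to exclude more than $M\nu$ sources. The learned ball never excludes that many. To do so, we reveal the sources one at a time and follow the bad ball with the least loss so far. Our contributions are the following.

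\begin{itemize}
\item We replace symmetrization, contraction, and the Rademacher estimate by one telescoping sum (Proposition~\ref{prop:leader}), which is proved from first principles in about half a page.
\item We obtain~\cite[Theorem~7 and Proposition~8]{li2026} from a single argument, with $4$ in place of $6$ (Theorem~\ref{thm:main}). It needs neither the dual of the ball-fitting problem nor a bound on the learned radius.
\item We recover the finite-sample and asymptotic consequences in~\cite[Propositions~9--11]{li2026} (Proposition~\ref{prop:decision}).
\end{itemize}

Several ingredients are borrowed. The ramp loss, the use of bounded differences, and the Lipschitz estimate for within-source errors are as in~\cite{li2026}. Restricting attention to bad hypotheses is classical~\cite{blumer1987}, and comparing successive empirical minimizers is the ``be-the-leader'' step of online learning~\cite{kalai2005}. From stability theory we take the facts that adding a point cannot raise the minimizer's loss at that point~\cite{mukherjee2006} and that the points seen by a symmetric algorithm are interchangeable in expectation~\cite{bousquet2002}. Monotonicity of minimizers is also used to control their movement in nonconvex online learning~\cite{suggala2020}, and telescoping over sample sizes appears, for example, in~\cite[Corollary~1]{raginsky2026}. To our knowledge, these ideas have not previously been combined into a substitute for symmetrization and contraction.

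\paragraph{Structure.} Section~\ref{sec:method} describes the model and states the results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the complete proofs.

\paragraph{Notation.} We write $[M]=\{1,\dots,M\}$, and $\mathcal P(\Xi)$ denotes the set of Borel probability measures on $\Xi$. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are always those of the RKHS.

\section{Proposed methodology}\label{sec:method}

We work in the two-layer model of~\cite{li2026}. The sources $\PP_1,\dots,\PP_M$ and the target $\PP'$ are drawn independently from a distribution $\Psi$ on $\mathcal P(\Xi)$. Given these, source $i$ supplies $n_i$ observations $\bxi^{(i)}_1,\dots,\bxi^{(i)}_{n_i}$ from $\PP_i$, and all observations are conditionally independent. The sample sizes are deterministic and may differ. We need only the following part of the assumptions in~\cite{li2026}.

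\begin{assumption}\label{ass}
$\Xi$ is a compact metric space, and $k$ is a continuous, symmetric, positive semidefinite kernel on $\Xi$ with $k(\bxi,\bxi)\le C$ for all $\bxi\in\Xi$.
\end{assumption}

\subsection{Distribution embeddings in RKHS}

Let $\mathcal H_k$ be the RKHS of $k$, which is separable under Assumption~\ref{ass}, and let $\phi(\bxi)=k(\bxi,\cdot)$. The embedding of a distribution $\PP$ is $\mu_\PP=\E_{\bxi\sim\PP}\{\phi(\bxi)\}$. We write
\[
\mu_i:=\mu_{\PP_i},\qquad \mu':=\mu_{\PP'},\qquad
\hat\mu_i:=\frac1{n_i}\sum_{j=1}^{n_i}\phi(\bxi^{(i)}_j).
\]
An exactly known source is represented by $n_i=\infty$, with $\hat\mu_i:=\mu_i$ and $1/\sqrt{n_i}:=0$. Since $\|\phi(\bxi)\|^2=k(\bxi,\bxi)$, all these vectors lie in
\[
\mathbb B:=\{u\in\mathcal H_k:\|u\|\le\sqrt C\}.
\]
For i.i.d.\ random vectors $Y_1,\dots,Y_n$ in $\mathbb B$, Jensen's inequality and expansion of the squared norm give
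\begin{equation}\label{eq:mean}
\E\Bigl\|\frac1n\sum_{j=1}^nY_j-\E Y_1\Bigr\|
\le\sqrt{\frac{\E\|Y_1\|^2-\|\E Y_1\|^2}{n}}\le\sqrt{\frac Cn}.
\end{equation}
We use this estimate once for each layer of randomness.

\subsection{Uncertainty set learning}

Fix $\nu\in(0,1)$ and $\gamma>0$. Let $(c^*,R^*,\mathbf s^*)$ be any optimal solution of the soft enclosing-ball problem~\cite{tax2004,muandet2013}
\begin{equation}\label{eq:ball}
\begin{aligned}
\min_{c\in\mathcal H_k,\,R\ge0,\,\mathbf s\ge\mathbf 0}~&R^2+\frac1{M\nu}\sum_{i=1}^Ms_i\\
\text{s.t.}\qquad&\|\hat\mu_i-c\|^2\le R^2+s_i,\quad i\in[M].
\end{aligned}
\end{equation}
The uncertainty set of~\cite{li2026} is
\[
\Uhat_{\nu,\gamma}:=\bigl\{\PP\in\mathcal P(\Xi):\|\mu_\PP-c^*\|^2\le(R^*)^2+\gamma\bigr\}.
\]
Only two familiar properties of~\eqref{eq:ball} enter the analysis. The first is the $\nu$-property of one-class methods~\cite{scholkopf2001}.

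\begin{lemma}[Properties of an optimal ball]\label{lem:ball}
Every optimal solution of~\eqref{eq:ball} satisfies the following: \textup{(a)} at most $M\nu$ indices $i$ have $\|\hat\mu_i-c^*\|>R^*$; \textup{(b)} $c^*\in\mathbb B$.
\end{lemma}

\subsection{Sequential analysis of the empirical loss}

We describe a ball with center $c$ and squared radius $t$ by its \textit{score} $g(u)=\|u-c\|^2-t$, and we let $\mathcal G$ be the set of scores with $c\in\mathbb B$ and $t\ge0$. A point $u$ is outside the ball when $g(u)>0$, and outside its enlargement when $g(u)>\gamma$. The ramp loss
\[
\ell(z):=\min\{1,\max\{0,z/\gamma\}\}
\]
is nondecreasing and $(1/\gamma)$-Lipschitz, and it lies between the two indicators:
\begin{equation}\label{eq:ramp}
\mathbf 1\{z>\gamma\}\le\ell(z)\le\mathbf 1\{z>0\}.
\end{equation}
The next result is the core of the proof. It says that if every ball in a family has a large population loss, then even the one that best fits the sources has a large empirical loss on average.

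\begin{proposition}[Least empirical loss in a fixed family]\label{prop:leader}
Let $\mathcal F\subseteq\mathcal G$ be a nonempty deterministic family such that $\E\{\ell(g(\mu'))\}\ge p$ for every $g\in\mathcal F$. Then
\begin{equation}\label{eq:leader}
\E\Bigl\{\inf_{g\in\mathcal F}\sum_{i=1}^M\ell(g(\mu_i))\Bigr\}\ge Mp-\frac{4C\sqrt M}{\gamma}.
\end{equation}
\end{proposition}

The reason is that the arrival of $\mu_m$ cannot raise the score that the best-fitting ball assigns to $\mu_m$. The Lipschitz bound for $\ell$ therefore applies \textit{without an absolute value}. After taking expectations, we are left with differences of population means, which telescope, and errors of sample means, which~\eqref{eq:mean} controls. We never need to bound how far the ball moves.

\subsection{Out-of-distribution generalization guarantees}

Applying Proposition~\ref{prop:leader} to the family of bad balls gives the main result.

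\begin{theorem}[Out-of-distribution generalization guarantee]\label{thm:main}
Let Assumption~\ref{ass} hold. Fix $M\ge1$, $\nu,\delta\in(0,1)$, $\gamma>0$, and $n_1,\dots,n_M\in\{1,2,\dots\}\cup\{\infty\}$. With probability at least $1-\delta$ over the sources and their observations, every optimal solution of~\eqref{eq:ball} satisfies
\begin{equation}\label{eq:main}
\Pr\nolimits_{\PP'\sim\Psi}\bigl\{\PP'\notin\Uhat_{\nu,\gamma}\bigr\}
\le p:=\nu+\frac{4C}{\gamma\sqrt M}+\sqrt{\frac{\log(1/\delta)}{2M}}
+\frac{4C}{\gamma M}\sum_{i=1}^M\frac1{\sqrt{n_i}}.
\end{equation}
\end{theorem}

Taking every $n_i=\infty$ yields~\cite[Theorem~7]{li2026}, and taking every $n_i$ finite yields~\cite[Proposition~8]{li2026}. In both cases the second term is smaller by one third and the other terms are unchanged. This answers Problem~\ref{Q}.

\begin{remark}
As in the statements of~\cite{li2026}, the parameters $\nu$ and $\gamma$ are fixed before the data are drawn. The Rademacher argument also produces one event that works for all $\nu$ at once. That uniformity is not part of those statements, and we do not claim it here.
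\end{remark}

Coverage of the target carries over to decisions. Suppose that $f(\mathbf x,\cdot)$ is continuous for each $\mathbf x\in\mathcal X$. We call a target $\PP'$ \textit{certified} if
\[
\E_{\PP'}\{f(\mathbf x,\bxi)\}\le\sup_{\PP\in\Uhat_{\nu,\gamma}}\E_{\PP}\{f(\mathbf x,\bxi)\}
\qquad\text{for all }\mathbf x\in\mathcal X.
\]

\begin{proposition}[Guarantees for solutions and asymptotic behavior]\label{prop:decision}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[\textup{(a)}] With probability at least $1-\delta$, we have $\Pr_{\PP'\sim\Psi}\{\PP'\text{ is certified}\}\ge1-p$.
\item[\textup{(b)}] Let the sample sizes $n_{i,M}$ depend on $M$, and take
\[
\gamma=\gamma_M:=2\Bigl(\frac1{\sqrt M}+\frac1M\sum_{i=1}^M\frac1{\sqrt{n_{i,M}}}\Bigr)^{1/2}.
\]
If $\gamma_M\to0$, then for every $\epsilon>0$, with probability tending to one as $M\to\infty$,
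\[
\Pr\nolimits_{\PP'\sim\Psi}\{\PP'\text{ is certified}\}
\ge\Pr\nolimits_{\PP'\sim\Psi}\bigl\{\PP'\in\Uhat_{\nu,\gamma_M}\bigr\}\ge1-\nu-\epsilon.
\]
\end{enumerate}
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

We have proved the out-of-distribution guarantee of~\cite{li2026}, with a smaller constant, by following the best-fitting bad ball as the sources arrive. The proof rests on a monotonicity property of that ball, the variance of a sample mean, and one application of bounded differences. Since problem~\eqref{eq:ball} enters only through Lemma~\ref{lem:ball}, the guarantee holds for any rule that returns a ball centered in $\mathbb B$ and excluding at most $M\nu$ of the empirical embeddings. We have not addressed whether the constant $4$ is optimal, or whether a similarly short argument gives a faster rate when $\nu$ is small.

\appendix

\section{Proofs}\label{app:proofs}

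\subsection{Supporting lemma}

\begin{lemma}[Bounded differences~\cite{mcdiarmid1989}; see also {\cite[Theorem~6.2]{boucheron2013}}]\label{lem:mcd}
Let $Z$ be a real measurable function of $M$ independent random elements, which need not be identically distributed. If changing any one argument changes $Z$ by at most $1$, then $\Pr\{Z\le\E Z-s\}\le\exp(-2s^2/M)$ for every $s>0$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:ball}}

For part (a), suppose that $q>M\nu$ points lie strictly outside the ball. Their slacks are positive; let $\eta$ be the smallest. Adding $\eta$ to $(R^*)^2$ and subtracting $\eta$ from these $q$ slacks preserves feasibility and changes the objective by $\eta(1-q/(M\nu))<0$, a contradiction.

For part (b), let $c$ be the projection of $c^*$ onto $\mathbb B$ and put $\eta=\|c^*-c\|^2$. Since $\langle\hat\mu_i-c,c^*-c\rangle\le0$, we have $\|\hat\mu_i-c\|^2\le\|\hat\mu_i-c^*\|^2-\eta$ for every $i$. By (a) and $\nu<1$, some $\hat\mu_i$ lies in the optimal ball, so $(R^*)^2\ge\eta$. Hence the center $c$, the squared radius $(R^*)^2-\eta$, and the slacks $\mathbf s^*$ are feasible. Optimality forces $\eta=0$, that is, $c^*\in\mathbb B$.\qed

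\subsection{Proof of Proposition~\ref{prop:leader}}

We may assume that $\mathcal F$ is finite. Indeed, the parameters $(c,t)$ of its members have a countable dense subset, and the sum in~\eqref{eq:leader} is continuous in $(c,t)$. The infimum is therefore a decreasing limit of minima over fixed finite subfamilies, and bounded convergence applies.

For each $g\in\mathcal F$ put $\bar g:=\E\{g(\mu')\}$, and list $\mathcal F$ once and for all in nondecreasing order of $\bar g$. For $m=0,\dots,M$, let
\[
Z_m:=\min_{g\in\mathcal F}\sum_{i=1}^m\ell(g(\mu_i)),
\]
and let $g_m$ be the first member of the list that attains this minimum. Its center $c_m$ and its population mean $\bar g_m$ are functions of $\mu_1,\dots,\mu_m$. We have $Z_0=0$, and $g_0$ heads the list, so $\bar g_0\le\bar g_M$.

We claim that $g_m(\mu_m)\le g_{m-1}(\mu_m)$ for $m\in[M]$. This is clear if $g_m=g_{m-1}$. Otherwise $g_m$ has overtaken $g_{m-1}$ at step $m$. Since ties are always broken in the same order, this requires $\ell(g_m(\mu_m))<\ell(g_{m-1}(\mu_m))$, and the claim follows because $\ell$ is nondecreasing. Consequently,
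\begin{equation}\label{eq:step}
Z_m-Z_{m-1}\ \ge\ \ell(g_m(\mu_m))\ \ge\ \ell(g_{m-1}(\mu_m))+\frac{g_m(\mu_m)-g_{m-1}(\mu_m)}{\gamma}.
\end{equation}
The first inequality holds because $g_m$ has loss at least $Z_{m-1}$ on the first $m-1$ points. The second uses the claim and the Lipschitz property of $\ell$.

We now take expectations. As $\mu_m$ is independent of $g_{m-1}$ and distributed as $\mu'$,
\[
\E\{\ell(g_{m-1}(\mu_m))\}\ge p,\qquad \E\{g_{m-1}(\mu_m)\}=\E\bar g_{m-1}.
\]
As $g_m$ is a symmetric function of the i.i.d.\ points $\mu_1,\dots,\mu_m$, the value of $\E\{g_m(\mu_i)\}$ is the same for all $i\le m$. Hence
\[
\E\{g_m(\mu_m)\}-\E\bar g_m
=\E\Bigl\{\frac1m\sum_{i=1}^mg_m(\mu_i)-\bar g_m\Bigr\}
=-2\,\E\Bigl\langle c_m,\frac1m\sum_{i=1}^m\mu_i-\E\mu'\Bigr\rangle
\ge-\frac{2C}{\sqrt m}.
\]
For the second equality, expand $g(u)=\|u\|^2-2\langle c,u\rangle+(\|c\|^2-t)$. The last term cancels, and $\frac1m\sum_i\|\mu_i\|^2-\E\|\mu'\|^2$ has mean zero. The inequality follows from $\|c_m\|\le\sqrt C$ and~\eqref{eq:mean}.

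Substituting these three relations into~\eqref{eq:step} gives
\[
\E Z_m-\E Z_{m-1}\ge p+\frac{\E\bar g_m-\E\bar g_{m-1}}{\gamma}-\frac{2C}{\gamma\sqrt m}.
\]
Summing over $m\in[M]$, and using $\bar g_M\ge\bar g_0$ and $\sum_{m=1}^Mm^{-1/2}\le2\sqrt M$, yields~\eqref{eq:leader}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

With $p$ as in~\eqref{eq:main}, the bad balls form the deterministic family
\[
\mathcal F:=\bigl\{g\in\mathcal G:\Pr\{g(\mu')>\gamma\}>p\bigr\}.
\]
If an optimal ball violates~\eqref{eq:main}, its score belongs to $\mathcal F$ by Lemma~\ref{lem:ball}(b). We may thus assume that $\mathcal F$ is nonempty and define
\[
\hat Z:=\inf_{g\in\mathcal F}\sum_{i=1}^M\ell(g(\hat\mu_i)).
\]
By Lemma~\ref{lem:ball}(a) and~\eqref{eq:ramp}, a violation implies $\hat Z\le M\nu$. It remains to bound the probability of this event.

For $g\in\mathcal G$ and $u,v\in\mathbb B$, we have $|g(u)-g(v)|=|\langle u-v,u+v-2c\rangle|\le4\sqrt C\|u-v\|$. So $\hat Z$ is a continuous function of $\hat\mu_1,\dots,\hat\mu_M$, and
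\[
\hat Z\ge\inf_{g\in\mathcal F}\sum_{i=1}^M\ell(g(\mu_i))-\frac{4\sqrt C}{\gamma}\sum_{i=1}^M\|\hat\mu_i-\mu_i\|.
\]
By~\eqref{eq:ramp}, Proposition~\ref{prop:leader} applies to $\mathcal F$. Together with~\eqref{eq:mean}, used conditionally on each $\PP_i$, it gives
\[
\E\hat Z\ge Mp-\frac{4C\sqrt M}{\gamma}-\frac{4C}{\gamma}\sum_{i=1}^M\frac1{\sqrt{n_i}}
=M\nu+\sqrt{\frac{M\log(1/\delta)}{2}}.
\]
The vectors $\hat\mu_1,\dots,\hat\mu_M$ are independent, and changing one of them changes $\hat Z$ by at most $1$ because $0\le\ell\le1$. Lemma~\ref{lem:mcd} now gives $\Pr\{\hat Z\le M\nu\}\le\delta$.\qed

\subsection{Proof of Proposition~\ref{prop:decision}}

Every $\PP'\in\Uhat_{\nu,\gamma}$ is certified, so part (a) follows from Theorem~\ref{thm:main}. For part (b), apply the theorem with $M\ge2$, $\gamma=\gamma_M$, and $\delta=1/M$. Then $p=\nu+C\gamma_M+\sqrt{\log M/(2M)}$, which is at most $\nu+\epsilon$ for all large $M$, while $1-\delta\to1$.\qed

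\end{document}
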